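\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\hI}{\hat{\mathcal I}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{\bf The Phylogenetic LASSO and Its Oracle Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Sequencing studies produce many more covariates than subjects, together with a taxonomy that relates the covariates. The phylogenetic LASSO uses this taxonomy for variable selection. Its existing oracle theorem concerns an unspecified local maximizer and requires $p^5=o(n)$. In this paper we give a necessary and sufficient condition for the global maximizer to have the oracle property under some choice of the tuning parameter. The result holds in a class of generalized linear models that includes linear and logistic regression, and for every taxonomy of fixed depth, nested or not. The condition is an explicit max--min formula. We evaluate it for regular trees, where $p$ may grow exponentially in a power of $n$, and for the least favourable taxonomies.
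\end{abstract}

\section{Introduction}

When the microbiome is used to explain a clinical response, the number $p$ of bacterial covariates is usually far larger than the number $n$ of patients. The covariates are also classified at several taxonomic ranks. Rush, Lee, Mio and Kim \cite{rush} proposed the phylogenetic LASSO, or $\Phi$-LASSO, for this situation. Their main result, Theorem 6.10 of \cite{rush}, asserts that some local maximizer of the penalized likelihood has the oracle property if one taxon level consists of singletons and $p^5=o(n)$. This does not cover $p>n$ or the global maximizer, and it does not show how the shape of the taxonomy matters.

Related work falls into two groups. For a single level of grouping, the hierarchical LASSO of \cite{zhou} has an oracle theorem, after adaptive reweighting, for a local maximizer with $p^5=o(n)$. The global group bridge estimator selects groups consistently when $p<n$ \cite{hmxz}, and the review \cite{hbm} notes the absence of results when the groups far outnumber the observations. For penalties that are sums over coordinates, more is known; see \cite{kf}, \cite{fp}, \cite{hhm}, \cite{fl} and \cite{zz}. In particular, \cite{hhm} treats the global bridge estimator for $p<n$, \cite{fl} treats local maximizers in generalized linear models of exponential dimension, and \cite{zz} treats global penalized least squares solutions for $p>n$. These results do not apply to the $\Phi$-LASSO, because covariates in a common taxon share their penalty. Many noise covariates can enter the model together even though none could enter alone.

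In this paper we determine exactly when this can be prevented. We define a critical tuning parameter $\lambda_n^*$ by a combinatorial formula, and a number $W_n$ that measures the bias of the penalty. Theorem \ref{thm:global} shows that the global maximizer can be tuned to have the oracle property if and only if
\begin{equation}\label{crit}
\sqrt n\,\lambda_n^*W_n\to0 .
\end{equation}
No assumption is made on the sizes of the taxa or on how they overlap, and there is no irrepresentable condition. We know of no earlier characterization of this kind, even for one level of grouping. For local maximizers, Theorem \ref{thm:local} removes every restriction on $p$ and gives the exact condition on the tuning parameter.

The paper is arranged as follows. Section \ref{sec:primer} reviews taxonomies. Section \ref{sec:glm} describes the estimator and defines $\lambda_n^*$ and $W_n$. In Section \ref{sec:app} we work out what (\ref{crit}) means for particular taxonomies. The main theorems are stated in Section \ref{sec:theory}, and Appendix \ref{app} contains the proofs.

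\section{A taxonomy primer}\label{sec:primer}

Sequencing reads are clustered into operational taxonomic units (OTUs), whose abundances form the covariates. Each OTU is assigned a genus, a family, and so on. These ranks usually form a tree, but other classifications, such as by metabolic function, cut across them. The following definition allows both.

\begin{definition}
A {\bf taxonomy} of depth $T\ge1$ is a list of $T$ partitions of $\{1,\dots,p\}$, called {\bf taxon levels}. Their blocks are the {\bf taxa}, and $\tau^t(j)$ is the taxon of level $t$ containing $j$. Taxa of different levels are regarded as distinct even if they are equal as sets.
\end{definition}

\begin{definition}
A taxonomy is a {\bf regular tree} with sizes $p=M_0\ge M_1\ge\dots\ge M_T=1$ if each level refines the preceding one and all taxa of level $t$ have $M_t$ elements.
\end{definition}

In \cite{rush} the individual coefficients are counted as a level $T+1$. The additional singleton level required in their oracle theorem is one of our $T$ levels. Throughout, $T$ is fixed and $m=T+1$, while $p$ and the taxonomy may change with $n$. For numbers $d=(d_\tau)$ indexed by the taxa we write $d(j)=\prod_{t=1}^Td_{\tau^t(j)}$.

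\section{Generalized linear models and the $\Phi$-LASSO}\label{sec:glm}

We observe $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, from a generalized linear model with log-likelihood
$$\ell_n(\beta)=\sum_{i=1}^n\{Y_iX_i'\beta-b(X_i'\beta)\}.$$
The true parameter $\beta^0$ may depend on $n$. It has support $S$, of size $s\ge1$. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm.

\subsection{The $\Phi$-LASSO}

Each coefficient is factored into an individual effect and one effect for each taxon containing it, and all factors receive an $l_1$-penalty. Optimizing over the factorization gives the criterion of \cite{rush},
\begin{equation}\label{Q}
Q_n(\beta)=\ell_n(\beta)-n\lambda_nP(\beta),\qquad
P(\beta)=\frac1m\min_{\substack{d,\alpha\ge0\\ \alpha_jd(j)=|\beta_j|}}\Big\{\sum_\tau d_\tau+\sum_j\alpha_j\Big\},
\end{equation}
with $\lambda_n>0$. The minimizing pair $(d,\alpha)$ is unique and satisfies the mass equilibrium
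\begin{equation}\label{ME}
d_\tau=\sum_{j\in\tau}\alpha_j,\qquad\text{so that}\qquad P(\beta)=\sum_j\alpha_j ;
\end{equation}
see Lemma 6.2 and Corollary 6.3 of \cite{rush}, or the proof of Lemma \ref{lem:pen} below. Let $(d^0,\alpha^0)$ be the pair belonging to $\beta^0$. Then $d^0_\tau>0$ exactly when $\tau$ meets $S$, and we call such taxa active. Put
$$W_n=\Big(\sum_{j\in S}d^0(j)^{-2}\Big)^{1/2}.$$

\subsection{The critical tuning parameter}

\begin{definition}
A {\bf pool} is a pair $(B,k)$, with $B\subseteq S^c$ and $k$ an integer, such that $1\le k\le|B|$ and $kL\le n$, where $L=\log(e|B|/k)$. For $\lambda>0$ let
\begin{equation}\label{Psi}
\Psi_n(\lambda)=\max_{(B,k)}\ \min_{j\in B}\ \frac{\sqrt L}{\sqrt n\,\lambda}\prod_{t=1}^T\left(d^0_{\tau^t(j)}+\frac{L}{n\lambda}\left\lceil\frac{k\,|\tau^t(j)\cap B|}{|B|}\right\rceil\right),
\end{equation}
the maximum being over all pools. The {\bf critical tuning parameter} $\lambda_n^*$ is the solution of $\Psi_n(\lambda)=1$. If $p=s$ we set $\Psi_n=0$ and $\lambda_n^*=0$.
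\end{definition}

The formula has a simple interpretation. If the best $k$ noise covariates are picked from $B$, each raises the log-likelihood by about $L$. A taxon can spend the gains of its members on increasing $d_\tau$, which makes all of them cheaper. The minimum in (\ref{Psi}) asks whether every member of $B$ then becomes cheap enough to enter.

The function $\Psi_n$ is continuous, and
\begin{equation}\label{scale}
x\Psi_n(\lambda)\le\Psi_n(\lambda/x)\le x^m\Psi_n(\lambda)\qquad(x\ge1).
\end{equation}
Hence $\lambda_n^*$ is well defined, and (\ref{crit}) is equivalent to $\Psi_n(1/(\sqrt nW_n))\to0$.

\section{Application to particular taxonomies}\label{sec:app}

The statements in this section are deterministic. We assume in all of them that $p>s$, that $\log p=o(n)$, and that the nonzero $|\beta^0_j|$ lie between two positive constants.

\begin{proposition}[Regular trees]\label{prop:tree}
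For a regular tree and bounded $s$, condition $(\ref{crit})$ holds if and only if
$$\prod_{t=1}^T\min(M_t,n)=o(n^{T/2})\qquad\text{and}\qquad \log M_h=o\Big(n^{\frac{T-2h}{2T-2h+1}}\Big)\quad\text{for all }0\le h<T/2 .$$
\end{proposition}

If no taxon has more than $n$ members, the conditions are $M_1\cdots M_T=o(n^{T/2})$ and $\log p=o(n^{T/(2T+1)})$. If $T\ge2$ and every node of the tree, including the root, has the same number of children, they reduce to $p=o(n^{T/(T-1)})$. If all taxa are singletons, $P$ is the bridge penalty with exponent $1/m$. In that case the conditions of \cite{hhm} require $p=o(n^{T/(2T+1)})$, and the exact condition has $\log p$ in place of $p$. This agrees with the scale on which the bridge is tuned in \cite{zz}.

The next result allows any $s$. It identifies the growth condition on $p$ that works for all taxonomies at once.

\begin{proposition}[Least favourable taxonomies]\label{prop:worst}
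Suppose that one level consists of singletons and $p\to\infty$. If
\begin{equation}\label{univ}
p^{\,2(T^2+1)/(T+1)}(\log p)^3=o(n),
\end{equation}
then $(\ref{crit})$ holds. If $(\ref{univ})$ fails, then $(\ref{crit})$ fails for some such taxonomies and some $\beta^0\in\{0,1\}^p$.
\end{proposition}

The exponent of $p$ is $2$, $10/3$, $5$ and $34/5$ for $T=1,2,3,4$. Thus $p^5=o(n)$ is more than enough when $T\le2$, but does not imply (\ref{crit}) when $T\ge3$.

For $T=1$ the estimator is the hierarchical LASSO, which is also the group bridge with exponent $1/2$.

\begin{proposition}[One level]\label{prop:one}
For $T=1$ and bounded $s$, condition $(\ref{crit})$ holds if and only if no taxon meets both $S$ and $S^c$, the largest taxon has size $o(\sqrt n)$, and $\log p=o(n^{1/3})$.
\end{proposition}

\section{Theoretical Results}\label{sec:theory}

We begin with two lemmas on the penalty. Write $\beta=\beta^0+u/\sqrt n$, $\mu=n\lambda_n$ and $\mu^*=n\lambda_n^*$. For $j\in S$ let
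$$\nu_j=\sqrt n|\beta_j^0|,\qquad g_j=\frac{\mu\sgn(\beta^0_j)}{m\sqrt n\,d^0(j)},$$
and put $\nu=\min_{j\in S}\nu_j$ and $g_j=0$ for $j\notin S$. Then $\|g\|=\sqrt n\lambda_nW_n/m$. With the convention $0/0=0$, define
$$V(u)=\sum_{j\in S}\frac{|g_j|u_j^2}{\nu_j},\qquad
R(u)=\inf_{\eta\ge0}\Big\{\sum_\tau\eta_\tau+\sum_{j\notin S}\frac{|u_j|}{\sqrt n\,(d^0+\eta)(j)}\Big\}.$$
The function $R$ depends only on the $|u_j|$ with $j\notin S$, is nondecreasing in them, and satisfies $R(xu)\le xR(u)$ for $x\ge1$. The first lemma shows that it measures the cost of the false positives.

\begin{lemma}[Penalty expansion]\label{lem:pen}
Let $(d,\alpha)$ be the minimizing pair for $\beta$, let $c_0=2m+2$, and put $\Omega=\sum_\tau(d_\tau-c_0d_\tau^0)_++\sum_{j\notin S}\alpha_j$.
\begin{itemize}
\item[{\rm(i)}] If $\beta_j/\beta_j^0\ge0$ for all $j\in S$, then $\mu\{P(\beta)-P(\beta^0)\}\le g'u+\mu R(u)/m$.
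\item[{\rm(ii)}] For every $\beta$ we have $R(u)\le mP(\beta)$, $R(u)\le c_0^T\Omega$, and
$$\mu\{P(\beta)-P(\beta^0)\}\ge g'u-mV(u)+\mu\Omega/(2m).$$
\item[{\rm(iii)}] For each $\delta>0$ there is $\delta'>0$, depending only on $\delta$, with the following property. If $u$ is supported in $S$ and $\|u\|\le\delta'\nu$, then the vector $g(u)$, defined like $g$ with $(\beta,d)$ in place of $(\beta^0,d^0)$, satisfies $\|g(u)-g\|\le\delta\|g\|$.
\end{itemize}
\end{lemma}

The second lemma is the central step. It shows that a penalty which resists every pool controls the noise in all relevant directions. Put $q(u)=\{1+\mu^*R(u)\}^{1/2}$ and define the seminorm
$$\|z\|_*=\sup\left\{\frac{|\sum_{j\notin S}z_ju_j|}{q(u)^2+q(u)\|u\|}:\ q(u)^2\le n/12\right\}.$$

\begin{lemma}[Noise domination]\label{lem:noise}
Let $n\ge12$, $\log p\le n/3$, and let $G$ be standard normal in $\mathbb R^p$. Then $\E\|G\|_*$ is bounded by a constant depending only on $T$.
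\end{lemma}

The proof confines the cheap covariates to a shrinking sequence of sets, each with a short description. This idea is borrowed from the container method in combinatorics \cite{bms,st}.

\subsection{Regularity conditions and the Oracle}

We use the following conditions, in which $K$ is a constant.
\begin{itemize}
\item[(B1)] The pairs $(X_i,Y_i)$ are independent and identically distributed. Given $X_i$, the response has density $\exp\{y\theta_i-b(\theta_i)\}$ with respect to a fixed measure, where $\theta_i=X_i'\beta^0$. On $\mathbb R$ we have $0<b''\le K$ and $|b'''|\le K$.
\item[(B2)] $X_i$ is $K$-sub-Gaussian, that is, $\E\exp\{(X_i'v)^2/K^2\}\le2$ for all unit vectors $v$. The eigenvalues of the Fisher information $\I=\E\,b''(\theta_i)X_iX_i'$ are at least $1/K$.
\item[(B3)] $\sqrt{n/s}\,\min_{j\in S}|\beta_j^0|\to\infty$ and $\|\beta^0\|^2=O(n)$. Further, $s=o(n)$ if $b$ is quadratic, and $s^2=o(n)$ otherwise.
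\item[(B4)] $\log p=o(n)$.
\end{itemize}
Condition (B1) covers Gaussian and logistic regression, the two models fitted in \cite{rush}. None of the conditions involves the taxonomy.

\begin{definition}
An estimator $\hat\beta$ has the {\bf oracle property} if its support equals $S$ with probability tending to one, $\|\hat\beta-\beta^0\|=O_p(\sqrt{s/n})$, and
$$\sqrt nA_n\I_{SS}^{1/2}(\hat\beta_S-\beta^0_S)\leadsto N(0,\Sigma)$$
for all matrices $A_n$ with a fixed number of rows such that $A_nA_n'\to\Sigma$. Here $\leadsto$ denotes convergence in distribution.
\end{definition}

\begin{theorem}[Local oracle property]\label{thm:local}
Assume {\rm(B1)--(B3)}, and let $p$ be arbitrary.
\begin{itemize}
\item[{\rm(i)}] If a sequence of local maximizers of $(\ref{Q})$ has the oracle property, then $\sqrt n\lambda_nW_n\to0$.
\item[{\rm(ii)}] If $\sqrt n\lambda_nW_n\to0$ and one level consists of singletons, then such a sequence exists.
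\end{itemize}
\end{theorem}

Part (ii) holds however small $\lambda_n$ is. The reason is that the singleton level gives the penalty infinite slope at zero, a feature of the bridge noted in \cite{zz}. The existence of a good local maximizer therefore says little about the quality of the penalty. Our main result concerns maximizers over all of $\mathbb R^p$.

\begin{theorem}[Global oracle property]\label{thm:global}
Assume {\rm(B1)--(B4)}, and let the taxonomy be arbitrary.
\begin{itemize}
\item[{\rm(i)}] If $\lambda_n^*=o(\lambda_n)$ and $\sqrt n\lambda_nW_n\to0$, then every sequence of global maximizers of $(\ref{Q})$ has the oracle property.
\item[{\rm(ii)}] If $\lambda_n=o(\lambda_n^*)$ and $\sqrt n\lambda_nW_n\to0$, then for large $n$, with probability bounded away from zero, every global maximizer has a nonzero coordinate outside $S$.
\item[{\rm(iii)}] There is a sequence $\lambda_n$ for which a global maximizer has the oracle property if and only if $\sqrt n\lambda_n^*W_n\to0$.
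\end{itemize}
\end{theorem}

\begin{corollary}
Assume {\rm(B1)--(B4)} and the setting of Section $\ref{sec:app}$. The conditions in Propositions $\ref{prop:tree}$ and $\ref{prop:one}$ are necessary and sufficient for a suitably tuned global maximizer to have the oracle property. With a singleton level, $(\ref{univ})$ is sufficient for every taxonomy and cannot be weakened.
\end{corollary}

\begin{remark}
The oracle theorem of {\rm\cite{rush}} inherits the choice $\lambda_n\asymp n^{-1/2}$ from Theorem $6.9$ there. For a fixed taxonomy and fixed $\beta^0\ne0$, Theorem $\ref{thm:local}${\rm(i)} shows that this choice has to be replaced by $\lambda_n=o(n^{-1/2})$. Bias at this scale is familiar from {\rm\cite{kf}}.
\end{remark}

\begin{remark}\label{rem:lan}
Theorem $\ref{thm:local}${\rm(ii)} extends to the general likelihoods of {\rm\cite{rush}}, with $s^5=o(n)$ in place of $p^5=o(n)$. It is enough that $\ell_n$ be continuously differentiable, that $\nu^2/s\to\infty$, and that the submodel on $S$ satisfy their conditions {\rm(A1)--(A3)}, with the third derivatives of the log-density dominated on a ball of fixed radius about $\beta^0_S$.
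\end{remark}

\begin{remark}
Theorem $\ref{thm:global}$ locates the threshold up to a constant factor and does not decide the case $\lambda_n\asymp\lambda_n^*$. It also makes no claim that the reweighting algorithm of {\rm\cite{rush}} reaches a global maximizer.
\end{remark}

\appendix
\section{Appendix: Proofs}\label{app}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We abbreviate `with probability tending to one' by w.h.p.

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:pen}.} The minimum in (\ref{Q}) is attained by compactness. Multiplying one $d_\tau$ by $x>0$, and dividing $\alpha_j$ by $x$ for $j\in\tau$, preserves the constraints. Differentiating at $x=1$ gives (\ref{ME}). For $j\in S$ put $y_j=\beta_j/\beta_j^0-1$. Then $\mu\alpha_j^0/m=|g_j|\nu_j$, and so
\begin{equation}\label{dict}
\frac\mu m\sum_{j\in S}\alpha_j^0y_j=g'u,\qquad \frac\mu m\sum_{j\in S}\alpha_j^0y_j^2=V(u).
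\end{equation}

(i) Factor $\beta$ using the taxon effects $d^0+\eta$. The individual effect of $j\in S$ is then at most $\alpha_j^0(1+y_j)$. Take the infimum over $\eta$ and use (\ref{dict}).

(ii) The bounds on $R$ follow from the choices $\eta=d$ and $\eta=(d-c_0d^0)_+$, since the latter gives $d\le c_0(d^0+\eta)$. Next, if $x_0,\dots,x_T\ge0$ have product $|1+y|$, then
\begin{equation}\label{scalar}
\sum_tx_t\ge m+y-my^2+\frac12\sum_t(x_t-c_0)_+ .
\end{equation}
If $\sum_tx_t\ge c_0$, this holds because $y-my^2\le1$. Otherwise the last sum vanishes, and by the arithmetic--geometric mean inequality it suffices that $m|1+y|^{1/m}\ge m+y-my^2$. For $y\ge0$ this is Taylor's theorem, and for $y\le-1$ the right side is negative. For $-1<y<0$ the binomial series gives $m(1+y)^{1/m}=m+y-\sum_{k\ge2}c_k|y|^k$ with $c_k\ge0$ and $\sum c_k=m-1$.

For $j\in S$ let $x_{j0}=\alpha_j/\alpha_j^0$ and $x_{jt}=d_{\tau^t(j)}/d^0_{\tau^t(j)}$. Apply (\ref{scalar}), multiply by $\alpha_j^0$ and sum over $j$. By (\ref{ME}) for $\beta^0$,
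$$\sum_{\tau\text{ active}}d_\tau+\sum_{j\in S}\alpha_j=\sum_{j\in S}\alpha_j^0\sum_tx_{jt}\ge mP(\beta^0)+\sum_{j\in S}\alpha_j^0(y_j-my_j^2)+\frac12\sum_{\tau\text{ active}}(d_\tau-c_0d_\tau^0)_+.$$
Add the remaining $d_\tau$ and $\alpha_j$ to both sides and use (\ref{dict}).

(iii) Let $f(x)=x-1-\log x\ge0$ and $\delta'\le1/2$, so that $|y_j|\le1/2$. We have $\sum_tx_{jt}=m+\log(1+y_j)+\sum_tf(x_{jt})$. Summing as above and comparing with (i) gives
$$\sum_{j\in S}\alpha_j^0\sum_tf(x_{jt})\le\sum_{j\in S}\alpha_j^0\{y_j-\log(1+y_j)\}\le\sum_{j\in S}\alpha_j^0y_j^2 .$$
For $u=0$ this proves that the minimizing pair is unique. In general it gives $\sum_j|g_j|f(x_{j0})\le V(u)/\nu\le\delta'^2\|g\|$. Now $g_j(u)=g_jx_{j0}/(1+y_j)$ with $|y_j|\le\delta'$, and $|x-1|\le\delta/4+C_\delta f(x)$ for all $x>0$. Hence $\|g(u)-g\|\le2(\delta/4+C_\delta\delta'^2+\delta')\|g\|$, which suffices. $\Box$

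\bigskip
\noindent{\bf Proof of Lemma \ref{lem:noise}.} We may assume $p>s$. Put $a=\mu^*d^0$ and $\kappa=(\mu^*)^m/\sqrt n$. Rescaling $\eta$ gives
\begin{equation}\label{Rstar}
\mu^*R(u)=\inf_{\eta\ge0}\Big\{\sum_\tau\eta_\tau+\sum_{j\notin S}\frac{\kappa|u_j|}{(a+\eta)(j)}\Big\}.
\end{equation}
Since $\Psi_n(\lambda_n^*)=1$, every pool $(B,k)$ has a member $j$ with
\begin{equation}\label{hyp}
\sqrt{L'}\prod_{\tau\ni j}\Big(a_\tau+L'\big\lceil k|\tau\cap B|/|B|\big\rceil\Big)\le\kappa,\qquad L'=\log(e|B|/k).
\end{equation}
In this proof $E$ and $L$ range over $\{1,2,4,\dots\}$, with $E\le n/3$. Call $\bar\eta=(\bar\eta_\tau)$ an $E$-allocation if its entries lie in $\{0,2,4,8,\dots\}$ and have sum at most $E$. For an $E$-allocation define
$$B_L=\Big\{j\notin S:\ \sqrt L\prod_{\tau\ni j}\big(a_\tau+\max(\bar\eta_\tau,L)\big)>2^T\kappa\Big\}.$$
These sets increase with $L$ and exhaust $S^c$.

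{\it Step 1: $|B_L|\le2Ee^L$.} If $L>n/3$ this follows from $p\le e^L$. Otherwise let $k=\max(1,E/L)$ and $M=\lceil ke^{L-1}\rceil$. Since $2M\le2Ee^L$, it is enough to exclude $|B_L|\ge2M$.

Suppose that this holds, and start with a subset $B\subseteq B_L$ of size $2M$. As long as some taxon has $0<|\tau\cap B|<M\bar\eta_\tau/E$, remove its members from $B$. Each taxon is used at most once, so at most $M$ elements are removed. For the final set, $M\le|B|\le2M$, and hence $L'=\log(e|B|/k)$ lies in $[L,L+\log4]$. Thus $kL'\le3kL\le n$, and $(B,k)$ is a pool. Every taxon meeting $B$ has $k|\tau\cap B|/|B|\ge k\bar\eta_\tau/(2E)\ge\bar\eta_\tau/(2L)$, so
$$L'\big\lceil k|\tau\cap B|/|B|\big\rceil\ge\tfrac12\max(\bar\eta_\tau,L).$$
As $B\subseteq B_L$, no member of $B$ satisfies (\ref{hyp}). This is a contradiction.

{\it Step 2: the $E$-allocations produce at most $e^{(2T+2)E}$ different sequences $(B_L)$.} For $L\ge E$ the set $B_L$ does not depend on $\bar\eta$. For $L=E/2,E/4,\dots,1$ in turn, record the set $F_L$ of taxa that meet $B_{2L}$ and have $\bar\eta_\tau=2L$.

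By downward induction, $F_{E/2},\dots,F_L$ determine $B_L$. Indeed $B_L\subseteq B_{2L}$, and to test $j\in B_{2L}$ we need only the values $\bar\eta_\tau>L$ for $\tau\ni j$. If such a value equals $2\tilde L$, then $\tilde L\ge L$ and $j\in B_{2\tilde L}$, so $\tau$ was recorded in $F_{\tilde L}$.

Given the earlier sets, $F_L$ is a subset of a known family of at most $T|B_{2L}|\le2TEe^{2L}$ taxa. Give a complete record the weight $\prod_Le^{-3L|F_L|}$. The total weight of all records is at most
$$\prod_L(1+e^{-3L})^{2TEe^{2L}}\le\exp\Big(2TE\sum_Le^{-L}\Big)\le e^{2TE}.$$
Each record has weight at least $e^{-3E/2}$, because $\sum_L2L|F_L|\le E$. This proves the bound.

{\it Step 3: the Gaussian bound.} Given a sequence $(B_L)$, put $L_j=0$ on $B_1$ and $L_j=L$ on $B_{2L}\setminus B_L$, and let
$$D(G)=\Big\{\sum_{j\notin S}\big(|G_j|-3\sqrt{L_j}\big)_+^2\Big\}^{1/2}.$$
Bounding a Gaussian supremum by a distance of this kind is a device used in \cite{crpw}. Since $\E(|G_j|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, Step 1 gives $\E D^2\le|B_1|+\sum_L|B_{2L}|e^{-9L/2}\le9E$. Let $\Xi$ be the maximum of $D(G)/\sqrt E$ over all $E$ and all sequences arising from $E$-allocations. Each $D$ is 1-Lipschitz, so Gaussian concentration and Step 2 give
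$$\PP(\Xi>3+y)\le\sum_Ee^{(2T+2-y^2/2)E}\qquad(y>0).$$
Thus $\E\,\Xi$ is bounded in terms of $T$.

Now let $q=q(u)$ satisfy $q^2\le n/12$. Choose $\eta$ for which the braces in (\ref{Rstar}) are at most $q^2$. Replace the entries $\eta_\tau\le1$ by $0$ and round the others up to powers of two. The result is an $E$-allocation, where $2q^2\le E<4q^2$, and $\eta_\tau\le\max(\bar\eta_\tau,L)$ for all $L$. By the definition of $B_L$ we have $\sqrt{L_j}\,(a+\eta)(j)\le2^T\kappa$ for all $j\notin S$. Therefore
$$\sum_{j\notin S}|G_ju_j|\le3\sum_{j\notin S}\sqrt{L_j}|u_j|+D(G)\|u\|\le3\cdot2^Tq^2+2\Xi q\|u\|.$$
Hence $\|G\|_*\le3\cdot2^T+2\Xi$. $\Box$

\subsection{Likelihood estimates}

We use the standard symmetrization, contraction, Hoeffding and Bernstein inequalities, see \cite{lt,vbook}, and the following four results. In them $G$ is a standard normal vector of the appropriate dimension and the $\sigma_i$ are independent random signs.
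\begin{itemize}
\item[(F1)] (Talagrand; \cite[Corollary 8.6.3]{vbook}.) If $\xi$ is a centred $A$-sub-Gaussian vector and $N$ is a seminorm, then $\E N(\xi)\le CA\,\E N(G)$.
\item[(F2)] (\cite[Remark 5.40]{vtut}.) If $\xi_1,\dots,\xi_n\in\mathbb R^k$ are i.i.d.\ and $K$-sub-Gaussian, then with probability at least $1-2e^{-x}$,
$\|n^{-1}\sum_i\xi_i\xi_i'-\E\xi_1\xi_1'\|\le C\{\sqrt{(k+x)/n}+(k+x)/n\}$.
\item[(F3)] (\cite[Theorem 9.1.1]{vbook}.) If a matrix $A$ has $n$ independent isotropic $K$-sub-Gaussian rows, then $\E\sup_{w\in U}\big|\|Aw\|-\sqrt n\|w\|\big|\le C\,\E\sup_{w\in U}|G'w|$ for every bounded set $U$.
\item[(F4)] (\cite[Theorem 5.3.1]{tal}.) If $t_1,\dots,t_N\in\mathbb R^n$ have mutual distances at least $a$ and entries bounded by $a'$ in absolute value, then $\E\max_j\sum_i\sigma_it_{ji}\ge c\min(a\sqrt{\log N},a^2/a')$.
\end{itemize}

Assume (B1)--(B4). Write $\ell(u)$ and $Q(u)$ for the values of $\ell_n$ and $Q_n$ at $\beta^0+u/\sqrt n$. Let $Z$ be the matrix with rows $X_i'/\sqrt n$, and let $Z_J$ consist of its columns in $J$. Put
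$$\epsilon_i=Y_i-b'(\theta_i),\qquad H=\operatorname{diag}(b''(\theta_i)),\qquad \hI=Z'HZ .$$
Given $Z$, the $\epsilon_i$ are independent and centred, and
$$\log\E(e^{x\epsilon_i}\mid Z)=b(\theta_i+x)-b(\theta_i)-xb'(\theta_i)\le Kx^2/2.$$
By (F2) with $x=\log p+\sqrt n$, there is an event $\mathcal G$, determined by $Z$ and of probability tending to one, on which
\begin{equation}\label{good}
\|Z_J\|\le C\quad\text{and}\quad\|\hI_{JJ}-\I_{JJ}\|=o(1),\quad\text{uniformly over }J=S\cup\{j\},\ j\le p.
\end{equation}
Our reference point is the one-step oracle estimator $\tilde u$. It is supported in $S$, with $\tilde u_S=\hI_{SS}^{-1}Z_S'\epsilon$.

\begin{lemma}\label{lem:one}
The estimator $\tilde\beta=\beta^0+\tilde u/\sqrt n$ has the oracle property, and $V(\tilde u)=o_p(\|g\|)$. Moreover $\nabla\ell(\tilde u)=\zeta-Z'r$, where $\zeta=Z'\epsilon-\hI\tilde u$ satisfies $\zeta_S=0$ and $\|\zeta\|_*=O_p(1)$, and $\|r\|=o_p(1)$.
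\end{lemma}

\noindent{\bf Proof.} On $\mathcal G$, given $Z$, the vector $\tilde u$ is $C$-sub-Gaussian. Hence $\|\tilde u\|=O_p(\sqrt s)=o_p(\nu)$ and $V(\tilde u)=O_p(\|g\|\sqrt s/\nu)=o_p(\|g\|)$. For unit vectors $h$, the difference between $h'\I_{SS}^{1/2}\tilde u_S$ and $h'\I_{SS}^{-1/2}Z_S'\epsilon$ has conditional mean zero and conditional variance $o(1)$ on $\mathcal G$. The second variable is a normalized sum of i.i.d.\ terms with variance one and bounded fourth moment. Lyapunov's theorem and the Cram\'er--Wold device give the oracle property.

Taylor expansion of $b'$ gives the formula for $\nabla\ell(\tilde u)$ with $|r_i|\le K(Z\tilde u)_i^2$, and with $r=0$ if $b$ is quadratic. In the other case, on $\mathcal G$,
$$\E(\|r\|^2\mid Z)\le Cn^{-2}\sum_i\|X_{iS}\|^4=O_p(s^2/n)=o_p(1).$$

Finally, $\zeta=Z'\Pi\epsilon$, where $\Pi=I-HZ_S\hI_{SS}^{-1}Z_S'$ has bounded norm on $\mathcal G$. Let $\gamma\in\mathbb R^n$ be standard normal and independent of $Z$. Applying (F1) given $Z$ yields $\E(\|\zeta\|_*1_{\mathcal G})\le C\,\E\|Z'\gamma\|_*$. Given the $|\gamma_i|$, the vector $Z'\gamma$ is centred and $C\|\gamma\|/\sqrt n$-sub-Gaussian. A second use of (F1), followed by Lemma \ref{lem:noise}, gives $\E\|Z'\gamma\|_*\le C$. $\Box$

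\bigskip
Define
$$\mathcal E(w)=\ell(\tilde u)+\nabla\ell(\tilde u)'w-\ell(\tilde u+w)\ge0,\qquad\Delta(w)=\|w\|^2+\mu R(w),$$
and $\mathcal K=\{w:\|w\|^2\le n,\ \mu R(w)\le4mn\}$.

\begin{lemma}\label{lem:curv}
Suppose $\mu^*=o(\mu)$. The following hold uniformly over $w\in\mathcal K$.
\begin{itemize}
\item[{\rm(a)}] W.h.p., $\|Zw\|^2\le C\Delta(w)$.
\item[{\rm(b)}] $|\nabla\ell(\tilde u)'w|\le O_p(1)\{1+\Delta(w)^{1/2}\}+o_p(1)\Delta(w)$.
\item[{\rm(c)}] W.h.p., $\mathcal E(w)\ge c\|w\|^2$ whenever $\mu R(w)\le4m\|w\|^2$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} On $\mathcal K$ we have $q(w)^2\le1+(\mu^*/\mu)\Delta(w)=o(n)$. Lemma \ref{lem:noise} therefore gives
\begin{equation}\label{width}
\E\sup_{w\in\mathcal K}|G'w|\le\sqrt{sn}+o(n)=o(n).
\end{equation}
For nonzero $w\in\mathcal K$ let $x_w\ge1$ be defined by $x_w^2=n/\max\{\|w\|^2,\mu R(w)/(4m)\}$. Since $R(x_ww)\le x_w^2R(w)$, we have $x_ww\in\mathcal K$.

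(a) The eigenvalues of $\Gamma=\E X_iX_i'$ lie in $[c,C]$. Apply (F3) to the rows $\Gamma^{-1/2}X_i$ and the set $\Gamma^{1/2}\mathcal K$. By (F1) and (\ref{width}), w.h.p.\ $\sup_{\mathcal K}\|Zw\|\le C\sqrt n$. Applying this bound to $x_ww$ proves (a).

(b) Use $|\nabla\ell(\tilde u)'w|\le\|\zeta\|_*\{q(w)^2+q(w)\|w\|\}+\|r\|\|Zw\|$, the bound on $q(w)$, and (a).

(c) We follow the small-ball method of \cite{men}. For a unit vector $v$ we have $\E b''(\theta_i)(X_i'v)^2\ge1/K$. For $c_1$ small and $C_1$ large, each of the events $b''(\theta_i)<2c_1$, $|X_i'v|<2c_1$ and $|X_i'v|>C_1/2$ contributes at most $1/(4K)$ to this expectation. So, with probability at least a constant $3c_2$, none of them occurs.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ when $2c_1\le|x|\le C_1/2$, and equal to $0$ unless $c_1\le|x|\le C_1$. Consider the sums $\sum_i1\{b''(\theta_i)\ge2c_1\}\chi(X_i'v)$ for $v\in\mathcal K/\sqrt n$. By symmetrization and contraction, their largest deviation from the mean has expectation at most $C\,\E\sup_{\mathcal K}|\sigma'Zw|$. This is $o(n)$ by (F1) and (\ref{width}). Hence w.h.p., for every unit $v\in\mathcal K/\sqrt n$, at least $2c_2n$ indices satisfy $b''(\theta_i)\ge2c_1$ and $c_1\le|X_i'v|\le C_1$.

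Since $\|Z\tilde u\|^2=o_p(n)$, w.h.p.\ at least $c_2n$ of these indices also satisfy $|(Z\tilde u)_i|\le c_1/(2K)$. Because $|b'''|\le K$, the convex function $x\mapsto\mathcal E(x\sqrt nv)$ then has second derivative at least $c_1^3c_2n$ on $[0,c_1/(2KC_1)]$. It vanishes at $0$ together with its derivative, so it is at least $cnx^2$ on $[0,1]$. If $w\ne0$ is as in (c), then $v=w/\|w\|=x_ww/\sqrt n$ lies in $\mathcal K/\sqrt n$, and (c) follows. $\Box$

\subsection{Proof of Theorem \ref{thm:global}(i)}

Here $\|g\|\to0$ and $\mu^*=o(\mu)$.

{\it Step 1: localization.} We have $\sup_\beta\ell_n(\beta)-\ell_n(\beta^0)\le\sum_i\Lambda_i$, where
$$\Lambda_i=\sup_x\{x\epsilon_i-\log\E(e^{x\epsilon_i}\mid Z)\}.$$
Chernoff's bound on each tail gives $\PP(\Lambda_i>y)\le2e^{-y}$. So the sum is finite almost surely and at most $3n$ w.h.p. The penalty is lower semicontinuous and $P(\beta)\ge\max_j|\beta_j|^{1/m}$, so global maximizers exist.

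Let $\hat\beta=\beta^0+\hat u/\sqrt n$ be any of them, with minimizing pair $(\hat d,\hat\alpha)$, and put $w=\hat u-\tilde u$. The bounds below hold for all maximizers simultaneously. By (B3), $\mu P(\beta^0)=m\sqrt n\,g'\beta^0=o(n)$. Since $Q_n(\hat\beta)\ge Q_n(\beta^0)$, Lemma \ref{lem:pen}(ii) gives $\mu R(w)\le m\mu P(\hat\beta)\le4mn$ w.h.p. Since $Q_n(\hat\beta)\ge Q_n(\tilde\beta)$, Lemma \ref{lem:pen}(i) gives w.h.p.
\begin{equation}\label{low}
\ell(\hat u)-\ell(\tilde u)\ge-\mu P(\beta^0)-g'\tilde u=-o_p(n).
\end{equation}
If $\|w\|^2>n$, then $w_0=\sqrt nw/\|w\|$ lies in $\mathcal K$, and Lemma \ref{lem:curv}(b),(c) gives $\ell(\tilde u+w_0)-\ell(\tilde u)\le-cn$ w.h.p. By concavity the same bound holds at $w$, contradicting (\ref{low}). Hence $w\in\mathcal K$ w.h.p.

{\it Step 2: the distance to $\tilde u$ is bounded.} Let $\Omega$ be as in Lemma \ref{lem:pen} for $\hat\beta$. Part (i) of that lemma at $\tilde\beta$ and part (ii) at $\hat\beta$ give w.h.p.
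\begin{equation}\label{basic}
0\le Q(\hat u)-Q(\tilde u)\le\nabla\ell(\tilde u)'w-g'w+mV(\hat u)-\mathcal E(w)-\frac{\mu\Omega}{2m}.
\end{equation}
Here $V(\hat u)\le2V(\tilde u)+2\|g\|\|w\|^2/\nu=o_p(1)(1+\|w\|^2)$. Put $\Delta'=\|w\|^2+\mu\Omega$, so that $\Delta(w)\le c_0^T\Delta'$. Either Lemma \ref{lem:curv}(c) applies to $w$, or $\|w\|^2\le\mu R(w)\le c_0^T\mu\Omega$. In both cases $\mathcal E(w)+\mu\Omega/(2m)\ge c\Delta'$. By Lemma \ref{lem:curv}(b),
$$c\Delta'\le O_p(1)(1+\sqrt{\Delta'})+o_p(1)\Delta',$$
and so $\Delta'=O_p(1)$.

{\it Step 3: there are no false positives.} If a local maximizer has $\hat\beta_j\ne0$, then varying $\beta_j$ with $\hat d$ held fixed shows that
\begin{equation}\label{kkt}
\partial_j\ell(\hat u)=\frac{\mu\sgn(\hat\beta_j)}{m\sqrt n\,\hat d(j)} .
\end{equation}
For $j\notin S$ let $t_j=(\sqrt n/\mu^*)\prod_{\tau\ni j}(d_\tau^0+1/\mu^*)$. The pool $(\{j\},1)$ shows that $t_j\le1$. Let $u$ have the single nonzero entry $u_j=t_j$. Taking $\eta_\tau=1/\mu^*$ for $\tau\ni j$, and $\eta_\tau=0$ otherwise, gives $\mu^*R(u)\le m$. Hence $t_j|\zeta_j|\le C\|\zeta\|_*$. By (\ref{good}), Lemma \ref{lem:curv}(a) and Step 2,
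$$\max_{j\notin S}t_j|\partial_j\ell(\hat u)|\le C(\|\zeta\|_*+\|r\|+\|Zw\|)=O_p(1).$$
On the other hand, $\Omega=O_p(1/\mu)$, so w.h.p.\ $\hat d_\tau\le c_0(d_\tau^0+1/\mu^*)$ for all $\tau$. If $\hat\beta_j\ne0$ for some $j\notin S$, then (\ref{kkt}) gives
$$t_j|\partial_j\ell(\hat u)|\ge\frac{\mu}{mc_0^T\mu^*}\to\infty.$$
Therefore $\hat\beta$ is supported in $S$ w.h.p.

{\it Step 4: conclusion.} Now $R(w)=0$, $\zeta'w=0$ and $|r'Zw|=o_p(1)\|w\|$. Thus (\ref{basic}) becomes
$$0\le Q(\hat u)-Q(\tilde u)\le o_p(1)(1+\|w\|^2)-c\|w\|^2 .$$
Hence $\|w\|=o_p(1)$, and $\hat\beta$ inherits the oracle property from $\tilde\beta$. $\Box$

\medskip
This proof applies in particular to the submodel with covariates $S$ only, where $\lambda_n^*=0$ and (B4) is automatic. The penalty of the submodel is the restriction of $P$. Consequently, under (B1)--(B3) and $\|g\|\to0$, any maximizer $\check\beta$ of $Q_n$ among vectors supported in $S$ has the oracle property, and
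\begin{equation}\label{sub}
Q_n(\check\beta)=Q(\tilde u)+o_p(1).
\end{equation}

\subsection{Proof of Theorem \ref{thm:local}}

(i) We work on the event that the local maximizer $\beta^0+\hat u/\sqrt n$ has support $S$, and restrict all vectors and matrices to $S$. Since $\|\hat u\|=O_p(\sqrt s)=o_p(\nu)$, Lemma \ref{lem:pen}(iii) gives $\|g(\hat u)-g\|=o_p(\|g\|)$. By (\ref{kkt}) and Taylor expansion,
$$g(\hat u)=\hI(\tilde u-\hat u)-Z'\hat r,\qquad|\hat r_i|\le K(Z\hat u)_i^2 .$$
Let $h=g/\|g\|$. We claim that
\begin{equation}\label{shift}
h'\I\tilde u-h'\I\hat u=\|g\|\{1+o_p(1)\}+o_p(1).
\end{equation}
By (F2), $\|\hI-\I\|=O_p(\sqrt{s/n})$. If $b$ is quadratic, then $\hat r=0$ and $\|\tilde u-\hat u\|=O_p(\|g\|)$, which gives (\ref{shift}). Otherwise $h'(\hI-\I)(\tilde u-\hat u)=O_p(s/\sqrt n)=o_p(1)$, and
$$|h'Z'\hat r|\le\frac{K\|\hat u\|^2}{\sqrt n}\Big\|\frac1n\sum_i|X_i'h|X_iX_i'\Big\| .$$
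The last matrix has a mean of bounded norm and $s^2$ entries of variance $O(1/n)$, so its norm is $O_p(1)$. The right side is thus $O_p(s/\sqrt n)$, and (\ref{shift}) follows again.

After division by $(h'\I h)^{1/2}\in[c,C]$, each of the two terms on the left of (\ref{shift}) converges in law to $N(0,1)$. Tightness shows that $\|g\|$ is bounded. By Slutsky's lemma its only limit point is $0$.

(ii) We show that $\check\beta$ is a local maximizer in $\mathbb R^p$. Let $\beta$ be near $\check\beta$, with minimizing pair $(d,\alpha)$, and let $\beta^S$ be obtained by setting the coordinates outside $S$ to zero. Setting $\alpha_j$ and the singleton effect $d_{\{j\}}$ to zero for $j\notin S$ gives a factorization of $\beta^S$. All $d_\tau$ are at most $mP(\beta)$, which is locally bounded by some $A<\infty$. Therefore
$$m\{P(\beta)-P(\beta^S)\}\ge\sum_{j\notin S}(\alpha_j+d_{\{j\}})\ge2A^{-(T-1)/2}\sum_{j\notin S}|\beta_j|^{1/2}.$$
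Since $\ell_n$ is locally Lipschitz, $Q_n(\beta)\le Q_n(\beta^S)\le Q_n(\check\beta)$ near $\check\beta$. $\Box$

\bigskip
\noindent{\bf Proof of Remark \ref{rem:lan}.} Work in the submodel and put $\tilde u=\I^{-1}\nabla\ell(0)$. The conditions say that the score of one observation is centred with covariance $\I$, that its Hessian has mean $-\I$, and that the eigenvalues of $\I$ lie in $[c,C]$. They also bound the fourth moments of the first derivatives, and the second moments of the second derivatives and of the envelopes of the third derivatives.

Hence $\E\tilde u_j^2\le C$, and $\tilde u$ has the required normal limits by Lyapunov's theorem, since $s^2=o(n)$. As in \cite{fp}, Taylor expansion and Frobenius norm bounds give $\nabla\ell(\tilde u+w)=-\I w+O_p(s^{5/2}/\sqrt n)$ uniformly for $\|w\|\le1$. By Lemma \ref{lem:pen}, $Q(\tilde u+w)-Q(\tilde u)=-w'\I w/2+o_p(1)$ uniformly on this ball. A maximizer over the ball therefore has $\|w\|=o_p(1)$. It is w.h.p.\ a local maximizer in the submodel, and hence in $\mathbb R^p$ by the argument for (ii). $\Box$

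\subsection{Proof of Theorem \ref{thm:global}(ii) and (iii)}

(ii) Let $(B,k)$ be a pool attaining $\Psi_n(\lambda_n^*)=1$, and let $L=\log(e|B|/k)$. Fix $k$ disjoint blocks in $B$, each of size $N=\lfloor|B|/k\rfloor$. Note that $\log(N+1)\asymp L\le n$. From each block choose an index maximizing $|\zeta_j|$, and let $J$ be the set of chosen indices. Let $v$ be supported on $J$, with $v_j=\pm\sqrt L$ and $v_j\zeta_j\ge0$. We show that moving from $\tilde u$ in the direction $v$ increases $Q$.

{\it The penalty.} Take $\eta_\tau=(L/\mu^*)\lceil k|\tau\cap B|/|B|\rceil$ if $\tau$ meets $J$, and $\eta_\tau=0$ otherwise. At most $k$ taxa of each level meet $J$, so $\mu^*\sum_\tau\eta_\tau\le2TkL$. By the choice of the pool, $\sqrt n(d^0+\eta)(j)\ge\mu^*/\sqrt L$ for $j\in J$. Hence $\mu^*R(v)\le(2T+1)kL$, and $\mu R(v)=o(kL)$.

{\it The curvature.} There are at most $N^k\le e^{kL}\le e^n$ possible sets $J$, each of size $k\le n$. By (F2) with $x=2n$, w.h.p.\ $\|Zv\|^2\le CkL$.

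{\it The score.} For $j\notin S$ let
$$U_{ij}=\epsilon_i(X_{ij}-\I_{jS}\I_{SS}^{-1}X_{iS}),\qquad\bar\zeta_j=n^{-1/2}\sum_iU_{ij},$$
and put $U_{i0}=0$. The $U_{ij}$ are centred and uniformly sub-exponential. The covariance matrix of $(U_{ij})_{j\notin S}$ is a Schur complement of $\I$, so $\E(U_{ij}-U_{il})^2\ge1/K$ for distinct $j,l\in S^c\cup\{0\}$.

Let $\phi$ clip its argument to $[-C_2,C_2]$. For $C_2$ large, $\E\{\phi(U_{ij})-\phi(U_{il})\}^2\ge1/(2K)$. By Hoeffding's inequality and (B4), w.h.p.\ the vectors $(\phi(U_{ij})/\sqrt n)_{i\le n}$ have mutual distances at least $c$. Their entries are at most $C_2/\sqrt n$ in absolute value. For each block $B'$, symmetrization, contraction and (F4) give
$$2\,\E\max_{j\in B'}|\bar\zeta_j|\ge\E\max_{j\in B'\cup\{0\}}n^{-1/2}\sum_i\sigma_i\phi(U_{ij})\ge c\sqrt L .$$
Bernstein's inequality gives $\E\max_{j\in B'}\bar\zeta_j^2\le C(L+L^2/n)\le CL$. So the sum of the $k$ block maxima of $|\bar\zeta_j|$ has mean at least $ck\sqrt L$ and second moment at most $Ck^2L$. By the Paley--Zygmund inequality it exceeds $ck\sqrt L/2$ with probability bounded away from zero.

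By (\ref{good}), given $Z$, the differences
$$\zeta_j-\bar\zeta_j=(\I_{jS}\I_{SS}^{-1}-\hI_{jS}\hI_{SS}^{-1})Z_S'\epsilon$$
are sub-Gaussian with a common parameter $o(1)$ on $\mathcal G$. The sum of their absolute block maxima is therefore $o_p(k\sqrt L)$. It follows that $\zeta'v\ge ckL$ with probability bounded away from zero.

On this event, for fixed $0<x\le1$, Lemmas \ref{lem:pen} and \ref{lem:one} give, outside a set of vanishing probability,
\begin{align*}
Q(\tilde u+xv)-Q(\tilde u)&\ge x\zeta'v-\|r\|\|Zv\|-Kx^2\|Zv\|^2/2-\mu R(v)/m-mV(\tilde u)\\
&\ge\{cx-Cx^2-o_p(1)\}kL .
\end{align*}
Take $x$ small. Since $kL\ge1$, comparison with (\ref{sub}) shows that, with probability bounded away from zero, no vector supported in $S$ is a global maximizer.

(iii) If (\ref{crit}) holds, we can choose $\lambda_n$ as in part (i). Conversely, suppose that a global maximizer has the oracle property. Theorem \ref{thm:local}(i) gives $\sqrt n\lambda_nW_n\to0$. Part (ii), applied along subsequences, then gives $\lambda_n^*=O(\lambda_n)$. Together these imply (\ref{crit}). $\Box$

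\subsection{Proofs of the propositions in Section \ref{sec:app}}

By (\ref{ME}), $\alpha_j^0\le d_\tau^0$ for $j\in\tau$. Hence
\begin{equation}\label{sizes}
(\alpha_j^0)^m\le(\alpha_j^0)^Td_\tau^0\le|\beta_j^0|\le C\qquad(j\in\tau).
\end{equation}
If $s$ is bounded, then $d_\tau^0\le C$, and so $\alpha_j^0=|\beta_j^0|/d^0(j)\ge c$ on $S$. Thus $d_\tau^0\asymp1$ for active taxa and $W_n\asymp1$. By (\ref{scale}), condition (\ref{crit}) then says that $\max_{(B,k)}\min_{j\in B}\psi_j\to0$, where
$$\psi_j=\sqrt L\prod_{t=1}^T\Big(d^0_{\tau^t(j)}+\frac{x_{jt}}{\sqrt n}\Big),\qquad x_{jt}=L\big\lceil e^{1-L}|\tau^t(j)\cap B|\big\rceil\le kL\le n .$$

\noindent{\bf Proof of Proposition \ref{prop:tree}.} We regard $\{1,\dots,p\}$ as an active taxon of level $0$.

{\it Necessity.} If $p\le n$, let $B_0=\{1,\dots,p\}$. Otherwise let $i$ be the last level with $M_i>n$, and let $B_0$ be a union of $\lfloor n/M_{i+1}\rfloor$ taxa of level $i+1$ inside one taxon of level $i$. Take $B=B_0\setminus S$ and $k=|B|$. Then $L=1$ and $x_{jt}\ge\min(M_t,n)/(2s+2)$ for $j\in B$. This gives the first condition.

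For the second, we need only consider those $n$ for which $M_h\ge n^2$. Let $B$ be a taxon of level $h$ with $S$ removed, and let $k=\lfloor n/\log(e|B|)\rfloor$. Then $L\asymp\log M_h$ and $kL\asymp n$. For $j\in B$ we have $x_{jt}=kL$ when $t\le h$, and $x_{jt}\ge L$ otherwise. So $\psi_j\ge cL^{T-h+1/2}n^{-(T-2h)/2}$, which gives the second condition.

{\it Sufficiency.} Given a pool, choose $j\in B$ whose last active level $h$ is as small as possible. All members of $B$ lie in active taxa of level $h$, so $e^{L-1}\le|B|\le sM_h$. Put $y_t=\min(n,L+Le^{1-L}M_t)$. This is nonincreasing in $t$, and $x_{jt}\le y_t$. Let $l$ be the last level with $e^{L/2}\le esM_l$. Then $l\ge h$, and $y_t\le3L$ for $t>l$.

If $l<T/2$, then $\psi_j\le C\sqrt L\,n^{l/2}(L/\sqrt n)^{T-l}$ and $L\le2\log(esM_l)$. So $\psi_j\to0$ by the second condition.

If $l\ge T/2$, the first condition forces $M_l<n$ for large $n$. Hence $L\le C\log n$. Also $y_l\le CLe^{-L/2}M_l$, and $y_t\le2L\min(M_t,n)$ for every $t$. Therefore
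$$F:=\sqrt L\prod_{t=1}^T\frac{y_t}{\sqrt n}\le CL^{T+1/2}e^{-L/2}\,n^{-T/2}\prod_{t=1}^T\min(M_t,n)\to0 .$$
If $h=0$ or $y_h\ge\sqrt n$, then $\psi_j\le CF$. Otherwise $kL=Le^{1-L}|B|\le sy_h\le s\sqrt n$. In that case all factors in the product defining $\psi_j$ are bounded and the last equals $L/\sqrt n$, so $\psi_j\le CL^{3/2}/\sqrt n\to0$. These bounds are uniform over pools. $\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:worst}.} By (\ref{ME}) and (\ref{sizes}), $d_\tau^0\le Cp(d_\tau^0)^{-1/T}$ for active $\tau$, so $d_\tau^0\le Cp^{T/m}$. Also $1/d^0(j)=\alpha_j^0/|\beta_j^0|\le C$ on $S$, so $W_n\le C\sqrt p$. It suffices to show that $\Psi_n(\lambda)\to0$ for $\lambda=(np)^{-1/2}$.

Every pool has $kL\le p$, and (\ref{univ}) gives $p^2\le n$ for large $n$. Hence $kL/(n\lambda)\le\sqrt p\le p^{T/m}$. The singleton level contributes the factor $L\sqrt{p/n}$ to (\ref{Psi}), and so
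\begin{equation}\label{wc}
\Psi_n(\lambda)\le Cp^{1+T(T-1)/m}(\log p)^{3/2}n^{-1/2}.
\end{equation}
Since $1+T(T-1)/m=(T^2+1)/(T+1)$, the right side tends to zero exactly when (\ref{univ}) holds.

For the converse, split $\{1,\dots,p\}$ into sets $A_0,\dots,A_{T-1},B$ of sizes $\asymp p$. Let $\beta^0$ be $0$ on $B$ and $1$ elsewhere. For $1\le t<T$, let level $t$ consist of the taxon $A_t\cup B$ and of singletons. Let level $T$ consist of singletons. Then $d^0(j)=1$ on $A_0$, so $W_n\asymp\sqrt p$. By symmetry and (\ref{ME}), $d^0_{A_t\cup B}=|A_t|^{T/m}$. The pool $(B,1)$ now attains the order of the right side of (\ref{wc}). $\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:one}.} If some $j\notin S$ lies in an active taxon, the pool $(\{j\},1)$ has $\psi_j\ge c$. Otherwise the active taxa have bounded size. Let $M$ be the largest size of an inactive taxon. For every pool,
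$$\psi_j\le L^{3/2}(1+e^{1-L}M)/\sqrt n\le C\{(\log ep)^{3/2}+M\}/\sqrt n,$$
which proves sufficiency. For necessity, use the pool $(S^c,1)$, and the pool formed by $\min(M,n)$ members of a largest inactive taxon with $k=|B|$. $\Box$

\end{document}
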